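# THE SMALLEST ENCLOSING BALL OF BALLS: DETERMINISTIC LINEAR TIME WITH A POLYNOMIAL LEADING COEFFICIENT

Claude

*Autonomous unpublished manuscript*

We show that the exact smallest enclosing ball of $n$ balls in $\mathbb{R}^d$ can be computed deterministically with $\mathcal O(d^{29}n)+d^{\mathcal O(d)}$ operations on a real RAM with square roots. No general position is assumed. Earlier deterministic linear-time algorithms spend time at least exponential in $d$ on every input ball. The new bound improves on them once $n\ge d^{cd}$, for a suitable constant $c$. Randomized algorithms remain faster.

The main tool is a deterministic construction of small nets for halfspaces within the same time bound. It rests on an approximate Forster transform whose number of iterations is independent of the number of vectors. As a by-product, we obtain the same bound for linear programming with $n$ constraints and $d$ variables.

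## 1. Introduction

Problem SEBB asks for the ball of minimum radius that encloses $n$ given balls in $\mathbb{R}^d$. For fixed $d$ it is solvable in time $\mathcal O(n)$. We are concerned with how the coefficient of $n$ grows with $d$ when no random choices are allowed.

**Exact algorithms.** Fischer and Gärtner [12] reduce the small cases of SEBB to finding the sink of a unique sink orientation. This gives expected time $\mathcal O(d^4\,1.438^d\,n)$ plus an exponential function of $d$. Clarkson's sampling method [6] lowers the leading term to $\mathcal O(d^2n)$, and Fischer's thesis [11] makes the remaining term subexponential. All of these algorithms are randomized.

The deterministic linear-time algorithms are much slower. The first ones are due to Megiddo [20] and Dyer [10]. Chazelle and Matoušek [4] reach $d^{\mathcal O(d)}n$ by replacing Clarkson's sample with a deterministically computed $\varepsilon$-net. Even for linear programming, the best coefficient we know of is Chan's $\mathcal O(d)^{d/2}(\log d)^{3d}$ [3]. In the last two algorithms, the net construction alone takes exponential time per constraint.

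Linear programming has recently been shown by OpenAI to admit a deterministic strongly polynomial algorithm. The improved version of Li, Tang and Fang [17] needs $\mathcal O(dn^2+n^{50})$ operations for $n$ constraints and $d$ variables, which is far from linear in $n$.

**Approximation algorithms.** Methods based on core sets [16] are linear in $n$ and polynomial in $d$. Their running time grows with the required accuracy, so they give no bound for the exact problem with real input.

**Our contribution.** We solve SEBB deterministically in time
$$\mathcal O(d^{29}n)+d^{\mathcal O(d)}$$
(Theorem 5.1). The factor $d^{\mathcal O(d)}$ of Chazelle and Matoušek thus becomes an additive term. To our knowledge, this is the first deterministic linear-time bound with a polynomial coefficient, both for SEBB and for linear programming.

The proof has two parts. In Sec. 3 we cover a set of vectors by few cones, such that every hyperplane leaves the cones of an $\Omega(1/d)$ fraction of the vectors uncut. We use Forster's transform [13], as Kane, Lovett and Moran [15] and Hopkins *et al.* [14] do for point location. The iteration bounds of the strongly polynomial algorithms for this transform [7, 9] grow with the number of vectors. We take the potential function and the distinction between short and long steps from Diakonikolas, Tzamos and Kane [9], and the passage to a heavy subspace from [8]. The new element is a long step based on a robust fit, which makes the progress depend on the dimension only.

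In Sec. 4 we amplify this weak property until every hyperplane cuts only a small fraction. Plain recursion would multiply the number of cones in each round. We avoid this by rebuilding the cover after every round, with the test sets and the reweighting of Chazelle and Welzl [5] and Matoušek [18]. Section 5 inserts the resulting net into Clarkson's scheme.

We claim no improvement for $n<d^{cd}$, and the exponent 29 is not optimized. We count arithmetic operations and do not bound the bit length of intermediate results.

## 2. Basics

Our machine performs $+,-,\times,/$, square roots and comparisons at unit cost. It has no floor function. We assume $d\ge2$. We write $B(c,\rho)$ for the ball with center $c$ and radius $\rho$, and $\mathrm{MB}(U)$ for the smallest ball enclosing a set $U$ of balls.

**Lemma 2.1** ([12], Lemmata 2.1 and 2.4, and Sec. 3.2). *Let $U$ be a set of $m\ge1$ balls. The ball $\mathrm{MB}(U)$ is unique, and it equals $\mathrm{MB}(U')$ for some $U'\subseteq U$ with $|U'|\le d+1$. By enumerating the subsets of at most $d+1$ balls, it can be computed in time $(m+d)^{\mathcal O(d)}$.*

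To an input ball $B=B(c_B,\rho_B)$ and a candidate ball $B(c,\rho)$ we assign the vectors
$$a_B=(1,\ 2c_B,\ -2\rho_B,\ \rho_B^2-\|c_B\|^2),\qquad x=(\rho^2-\|c\|^2,\ c,\ \rho,\ 1).$$
Then $a_B^Tx=(\rho-\rho_B)^2-\|c-c_B\|^2$. Hence, provided $\rho\ge\rho_B$,
$$B\subseteq B(c,\rho)\iff a_B^Tx\ge0. \tag{1}$$

From now on we work in $\mathbb{R}^D$ with $D=\max\{d+3,D_0\}$, padding vectors with zeros. Here $D_0$ is a sufficiently large absolute constant, and we use $D\ge D_0$ without further mention. All constants hidden in $\mathcal O(\cdot)$ are absolute.

A *cone* is given by at most $2D$ vectors, its *generators*, and it contains their nonnegative combinations. A vector $x$ *cuts* the cone if $w^Tx>0>w'^Tx$ for two generators $w,w'$.

A *cover* of a family of vectors is a partition into classes, together with one cone per class that contains the class. Its *size* is the number of classes. We say that $x$ cuts a vector if it cuts that vector's cone. The cover is *proper* if each vector is a combination of all generators of its cone with strictly positive coefficients. In a proper cover, $a^Tx$ has the same sign for all members $a$ of a class that $x$ does not cut.

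A *wedge* is a set
$$\omega(x,y)=\{w\mid w^Tx\ge0>w^Ty\}.$$
For $x=\mathbf 0$ we obtain the open halfspaces.

**Lemma 2.2.** *Given $m$ vectors with positive weights, we can in time $mD^{\mathcal O(D)}$ select at most $D^{12}$ of them, such that every wedge avoiding the selected vectors carries at most a $D^{-10}$ fraction of the total weight.*

We call such a selection a *net*.

**Proof.** Chazelle and Matoušek [4] prove the following. Suppose that the traces of a set system on any $s$ of its $m$ points can be listed in time $\mathcal O(s)^{\kappa+1}$. Then $\mathcal O((\kappa/\varepsilon)\log(\kappa/\varepsilon))$ points meeting all sets with more than $\varepsilon m$ elements can be found deterministically in time $m(\kappa/\varepsilon)^{\mathcal O(\kappa)}$.

The trace of a wedge on $s$ vectors is determined by two faces of the arrangement of their orthogonal hyperplanes. The faces can be listed in time $s^{\mathcal O(D)}$ for $s\ge2$, so $\kappa=\mathcal O(D)$. Replace a vector of relative weight $\pi$ by $\lceil m\pi\rceil$ copies. This gives at most $2m$ points, and we apply the theorem with $\varepsilon=D^{-10}/2$. □

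We say that $y$ *conforms to $x$ on $W$* if, for each $w\in W$, the number $w^Ty$ is zero or has the sign of $w^Tx$. In this case
$$\omega(x,y)\cap W=\omega(-x,-y)\cap W=\emptyset. \tag{2}$$
The next lemma is point location in the canonical triangulation of an arrangement, as used by Meiser [21].

**Lemma 2.3.** *Let $|W|\le D^{12}$. In time $D^{\mathcal O(D)}$ we can compute a set $X(W)$ of at most $D^{13D}$ vectors and a table with the following property. Any $x\ne\mathbf 0$ can be written, in time $\mathcal O(D^{14})$, as a positive combination of at most $D$ members of $X(W)$ that conform to $x$ on $W$. Only $D^{\mathcal O(D)}$ subsets of $X(W)$ occur in these decompositions.*

**Proof.** Add the unit vectors to $W$, and let $s\le2D^{12}$ be its new size. Consider the arrangement of the hyperplanes $w^\perp$, $w\in W$. Let $X(W)$ contain one vector from each of its at most $2s^{D-1}$ rays. The closure of a nonzero face is a pointed cone, so it contains a member of $X(W)$. We fix one for each face and store it in a trie under the sign vector of the face.

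Given $x$, look up the vector $y$ of its face; it conforms to $x$. Let $\lambda>0$ be the minimum of $w^Tx/w^Ty$ over all $w\in W$ with $w^Ty\ne0$, and continue with $x-\lambda y$. This vector conforms to $x$ and is orthogonal to some $w$ with $w^Tx\neq0$. So the rank of the members of $W$ orthogonal to the current vector increases, and we reach $\mathbf 0$ within $D$ steps of cost $\mathcal O(sD)$ each. Conformity is transitive, so all vectors used conform to the original $x$.

These vectors depend only on the sequence of faces visited. There are $s^{\mathcal O(D)}$ choices for the first face. The later ones are determined by their zero sets, whose spans form a chain. Such a chain is described by an ordered basis from $W$ and a set of initial segments of it, which leaves at most $s^D2^D$ choices. □

## 3. Rescaling

In this section we are given $m$ nonzero vectors $a_1,\dots,a_m$. For an index set $H\subseteq\{1,\dots,m\}$ we write
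$$\mathrm E_H[f]=\frac1m\sum_{i\in H}f_i .$$
For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm and $\langle\cdot,\cdot\rangle$ the trace inner product.

To *round* a unit vector means to replace each coordinate by a nearest multiple of $D^{-4}$, found by binary search. This moves the vector by at most $D^{-3}$, even in the $\ell_1$-norm, and produces one of $D^{\mathcal O(D)}$ *grid points*.

### 3.1. *A robust fit*

We need a linear fit that is insensitive to a few arbitrarily large residuals. Following an idea that goes back to Theil [22], we take the median of many exact fits.

**Lemma 3.1.** *For $i\in H$, let $z_i$ be a unit vector and $y_i$ an arbitrary vector, in two spaces of dimension at most $D$. Assume $\mathrm E_H[zz^T]\succeq I/(5D)$. For a matrix $L$, let $r(L)$ be the least nonnegative number that is exceeded by at most $m/D^3$ of the residuals $\|y_i-Lz_i\|$. In time $\mathcal O(D^2m)+D^{\mathcal O(D)}$ we can find a matrix $L_0$ such that, for every $L$,*
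$$\|L_0-L\|\le D^3r(L)\qquad\text{and}\qquad r(L_0)\le2D^3r(L). \tag{3}$$

**Proof.** We first form disjoint bases $\tau$ from the $z_i$, each satisfying
$$\max_{z\in\tau}|w^Tz|\ge D^{-2}\|w\|\quad\text{for all }w. \tag{4}$$
Put the $z_i$ into buckets according to their grid points. Suppose that at most $m/(10D)$ vectors have been used so far. The unused ones then satisfy $\mathrm E[zz^T]\succeq I/(10D)$. So for every unit vector $w$, some unused $z_i$ has $|w^Tz_i|\ge(10D)^{-1/2}$. In particular, the grid points of the nonempty buckets span the space.

Among these grid points we compute an approximate barycentric spanner [1]. Start with any basis. While some grid point has a coefficient of absolute value above 2 in this basis, perform the corresponding exchange. Each exchange at least doubles the absolute determinant, which lies between $D^{-4D}$ and $2^D$. So there are $\mathcal O(D\log D)$ exchanges.

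Now take one vector from each bucket of the final basis. For every unit vector $w$, one of the vectors $z$ taken has
$$|w^Tz|\ge\frac{(10D)^{-1/2}-D^{-3}}{2D}-D^{-3}\ge D^{-2},$$
which is (4). We extract such bases until one of these buckets is empty, and then compute a new spanner. We stop once more than $m/(10D)$ vectors are used. At that point we have computed $D^{\mathcal O(D)}$ spanners and formed more than $m/(10D^2)\ge2m/D^3$ bases.

For each basis $\tau$, let $L_\tau$ be the matrix with $L_\tau z_i=y_i$ on $\tau$. Let $L_0$ be the entrywise median of the $L_\tau$. With linear-time selection [2], this takes time $\mathcal O(D^2m)$.

Fix $L$. In more than half of the bases, all residuals with respect to $L$ are at most $r(L)$. For such a basis, (4) shows that every row of $L_\tau-L$ has norm at most $D^2r(L)$. So every entry of $L_0-L$ is at most $D^2r(L)$ in absolute value, which gives the first inequality. The second follows from $r(L_0)\le r(L)+\|L_0-L\|$. □

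### 3.2. *The iteration*

**Theorem 3.2.** *In time $\mathcal O(D^{27}m)+D^{\mathcal O(D)}$ we can find an injective linear map $J:\mathbb{R}^k\to\mathbb{R}^D$ with $k\ge1$, an index set $S$, and unit vectors $u_i\in\mathbb{R}^k$ for $i\in S$, such that $a_i$ is a positive multiple of $Ju_i$ for all $i\in S$, and*
$$\mathrm E_S[uu^T]\succeq I/(5D). \tag{5}$$

**Proof.** We maintain all properties except (5), starting with $J=I$ and all indices. To *apply* an invertible map $T$ means to replace $u_i$ by $u_i'=Tu_i/\|Tu_i\|$ and $J$ by $JT^{-1}$. Put
$$M=\mathrm E_S[uu^T],\qquad\Phi=\|M\|_F^2\in[0,1].$$
We will use that unit vectors at angle $\varphi$ satisfy $\|uu^T-u'u'^T\|_F=\sqrt2\sin\varphi$.

The quotient $\operatorname{tr}M/k=|S|/(mk)$ is initially $1/D$. It changes only in Case 2 below, which lowers $k$ and decreases the quotient by at most $2D^{-3}$. So it always stays at least $1/(2D)$.

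Each iteration begins by applying an orthogonal map after which the diagonal part $\Lambda$ of $M$ satisfies $\|M-\Lambda\|_F\le D^{-25}$. A Jacobi rotation that annihilates the largest off-diagonal entry multiplies $\|M-\Lambda\|_F^2$ by at most $1-D^{-2}$. So a product of $\mathcal O(D^2\log D)$ rotations suffices.

If all diagonal entries are at least $1/(4D)$, then (5) holds and we stop. Otherwise one entry is below $1/(4D)$ and another is at least $1/(2D)$. Between these two values there is an open interval of length $g=1/(4D^2)$ that contains no diagonal entry. Call a coordinate *large* or *small* according to the side of this interval on which its entry lies. Split $u_i=(p_i,q_i)$ into large and small coordinates, and let
$$\beta=\mathrm E_S[\|p\|^2\|q\|^2].$$

*Case 1: $\beta\ge D^{-20}$ (short step).* Apply $(p,q)\mapsto(p,(1+h)q)$ with $h=g/2$. The directions of $p_i$ and $q_i$ are preserved. The vector $u_i$ turns by an angle whose sine is at most $h\|p_i\|\|q_i\|$, and $\|q_i\|^2$ grows by
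$$\frac{((1+h)^2-1)\,\|p_i\|^2\|q_i\|^2}{\|p_i\|^2+(1+h)^2\|q_i\|^2}\ \ge\ h\|p_i\|^2\|q_i\|^2 .$$
Hence the change $\Delta$ of $M$ satisfies $\langle\Lambda,\Delta\rangle\le-gh\beta$ and, by Cauchy–Schwarz, $\|\Delta\|_F^2\le2h^2\beta$. The change of $\Phi$ is
$$2\langle M,\Delta\rangle+\|\Delta\|_F^2\le-g^2\beta/2+2D^{-25}\le-D^{-24}/64 .$$

In the remaining cases $\beta<D^{-20}$, so most vectors are close to one of the two coordinate subspaces. Let $H=\{i\in S\mid\|p_i\|\ge\|q_i\|\}$. For $i\in H$ put
$$z_i=p_i/\|p_i\|,\qquad y_i=q_i/\|p_i\|,\qquad\bar u_i=(z_i,\mathbf 0),$$
and for $i\in S\setminus H$ put $\bar u_i=(\mathbf 0,q_i/\|q_i\|)$. The angle between $u_i$ and $\bar u_i$ has sine $\min(\|p_i\|,\|q_i\|)\le\sqrt2\|p_i\|\|q_i\|$. Therefore
$$\|\mathrm E_S[\bar u\bar u^T]-\Lambda\|_F=\mathcal O(D^{-10}),\quad\mathrm E_{S\setminus H}[\|p\|]=\mathcal O(D^{-10}),\quad\mathrm E_H[\|y\|^2]\le4D^{-20}. \tag{6}$$
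The first bound gives $\mathrm E_H[zz^T]\succeq I/(5D)$, so Lemma 3.1 provides a matrix $L_0$. Let
$$r_0=r(L_0),\qquad K=\{i\in H\mid\|y_i-L_0z_i\|\le r_0\}.$$
Then $|H\setminus K|\le m/D^3$.

*Case 2: $r_0=0$ (restriction).* The vectors $u_i$, $i\in K$, lie in the subspace $q=L_0p$. Replace $S$ by $K$, $u_i$ by $z_i$, and $J$ by the map $z\mapsto J(z,L_0z)$. The new dimension is the number of large coordinates. By (6), the new trace $|K|/m$ is at least the sum of the large diagonal entries minus $2D^{-3}$. The mean of the large entries is at least the mean of all entries. So $\operatorname{tr}M/k$ drops by at most $2D^{-3}$, as claimed.

*Case 3: $r_0>0$ (long step).* We stretch space away from the least-squares fit on $K$, which is
$$L=L_0+\mathrm E_K[(y-L_0z)z^T]\ \mathrm E_K[zz^T]^{-1}.$$
Since $\mathrm E_K[zz^T]\succeq I/(6D)$, we have $\|L-L_0\|\le6Dr_0$. The residuals $e_i=y_i-Lz_i$ thus satisfy
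$$\mathrm E_K[ez^T]=0,\qquad\|e_i\|\le7Dr_0\quad(i\in K). \tag{7}$$
By (6) and Markov's inequality, the zero matrix has $r(0)\le2D^{-8.5}$. Then (3) bounds $\|L_0\|$ and $r_0$ by $\mathcal O(D^{-5.5})$. Consequently $\|L\|=\mathcal O(D^{-4.5})$ and $\mathrm E_H[\|e\|^2]=\mathcal O(D^{-9})$.

Consider the continuous nondecreasing function
$$\nu(t)=\mathrm E_H[\min(1,t^2\|e\|^2)].$$
We have just seen that $\nu(1)<D^{-7}$. By (3), $r(L)\ge r_0/(2D^3)>0$, and so more than $m/D^3$ residuals have norm at least $r(L)$. This gives
$$\nu(t)\ge D^{-3}\min(1,t^2r(L)^2).$$
Hence there is a $t>1$ with $\nu(t)=D^{-7}$, and it satisfies $t\,r(L)\le D^{-2}$. It follows that $tr_0\le2D$, and by (7),
$$t\|e_i\|\le14D^2\quad(i\in K). \tag{8}$$
The function $\nu$ is piecewise linear in $t^2$, with at most $m$ breakpoints. We find $t$ in $\mathcal O(m)$ operations by repeatedly testing the median breakpoint and summing up the terms whose linear piece is then known.

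Apply $(p,q)\mapsto(p,t(q-Lp))$. For $i\in S\setminus H$, the new vector is parallel to $(p_i/t,\,q_i-Lp_i)$. So its angle with $\bar u_i$ has sine at most $2\|p_i\|/\|q_i\|\le3\|p_i\|$. By (6), the new matrix is therefore
$$M'=\Lambda+\Delta+R,\qquad\text{where }\Delta=\mathrm E_H[u'u'^T-\bar u\bar u^T]\text{ and }\|R\|_F=\mathcal O(D^{-10}).$$
For $i\in H$ we have
$$u_i'=\sqrt{1-\sigma_i}\,(z_i,te_i),\qquad\sigma_i=\frac{t^2\|e_i\|^2}{1+t^2\|e_i\|^2},$$
and the choice of $t$ gives $D^{-7}/2\le\mathrm E_H[\sigma]\le D^{-7}$. Compared with $\bar u_i$, a share $\sigma_i$ of the squared length has moved from the large coordinates to the small ones. Thus
$$\langle\Lambda,\Delta\rangle\le-g\,\mathrm E_H[\sigma]\le-D^{-9}/8 .$$

The two diagonal blocks of $\Delta$ have Frobenius norm at most $D^{-7}$. By (7), the off-diagonal block is
$$\mathrm E_H[(1-\sigma)tez^T]=-\mathrm E_K[\sigma tez^T]+\mathrm E_{H\setminus K}[(1-\sigma)tez^T].$$
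By (8), the first term has Frobenius norm at most $14D^{-5}$. For the second, use $(1-\sigma_i)t\|e_i\|\le\sqrt{\sigma_i}$ and Cauchy–Schwarz to get the bound $\sqrt{D^{-3}D^{-7}}=D^{-5}$. So $\|\Delta\|_F^2=\mathcal O(D^{-10})$, and
$$\|M'\|_F^2\le\|\Lambda\|_F^2-D^{-9}/4+\mathcal O(D^{-10})\le\Phi-D^{-9}/8 .$$

Case 2 occurs fewer than $D$ times, and every other case lowers $\Phi\in[0,1]$ by at least $D^{-24}/64$. So there are $\mathcal O(D^{25})$ iterations. Each takes time $\mathcal O(D^2m)+D^{\mathcal O(D)}$. □

**Corollary 3.3.** *For $m$ nonzero vectors, we can compute in time $\mathcal O(D^{27}m)+D^{\mathcal O(D)}$ a cover of size $D^{\mathcal O(D)}$ in which every $x$ leaves at least $m/(10D)$ vectors uncut.*

**Proof.** Apply Theorem 3.2. The indices outside $S$ form one class. Its cone is $\mathbb{R}^D$, generated by the unit vectors and their negatives. Group the indices in $S$ by the grid point $\hat u$ of $u_i$. The class of $\hat u$ receives the generators $J(\hat u\pm D^{-2}b_j)$, where $b_1,\dots,b_k$ is the standard basis of $\mathbb{R}^k$. This cone contains the class because $\|u_i-\hat u\|_1\le D^{-2}$.

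If $J^Tx=\mathbf 0$, none of the $|S|\ge m/(2D)$ vectors with index in $S$ is cut. Otherwise let $\xi=J^Tx/\|J^Tx\|$. By (5), at least $m/(10D)$ indices satisfy $(u_i^T\xi)^2\ge1/(10D)$. For such an index, all points $\hat u\pm D^{-2}b_j$ are within distance $2D^{-2}<(10D)^{-1/2}$ of $u_i$. They lie on one side of $\xi^\perp$, so $a_i$ is uncut. □

## 4. Covers

We first show how to build a good cover for a finite set of test vectors.

**Lemma 4.1.** *Let $X$ be a nonempty set of at most $D^{13D}$ vectors. For $n$ nonzero vectors, we can compute in time $\mathcal O(D^{14}n)+D^{\mathcal O(D)}$ a proper cover of size $D^{\mathcal O(D)}$ in which every $x\in X$ cuts at most $n/D^8$ vectors.*

**Proof.** Let $T=D^{10}$. If $n<T$, let each vector be the only generator of its own cone. Otherwise split the input into $T$ blocks of size at most $b=\lceil n/T\rceil\le2n/T$, and give each $x\in X$ weight 1.

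We process the blocks in turn. For block $j$, compute a net $W$ of $X$ under the current weights. Decompose each vector $a$ of the block by Lemma 2.3 with respect to $W$. The vectors in the decomposition become the generators of the cone of $a$, and vectors of the block with the same generators form a class. This yields $D^{\mathcal O(D)}$ classes. From their sizes we obtain, for each $x\in X$, the number $c_j(x)$ of vectors in the block that $x$ cuts. We then multiply the weight of $x$ by $1+c_j(x)/b$.

If $x$ cuts $a$, then $x$ lies in $\omega(a,w)$ or in $\omega(-a,-w)$ for some generator $w$ of the cone of $a$. By (2), these at most $2D$ wedges avoid $W$. So the members of $X$ that cut $a$ carry at most a $2D^{-9}$ fraction of the weight. Summing over the block, we see that the total weight grows by a factor of at most $1+2D^{-9}$.

Since $1+\alpha\ge2^\alpha$ on $[0,1]$, every $x\in X$ satisfies
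$$2^{\sum_jc_j(x)/b}\le|X|\,(1+2D^{-9})^T.$$
Thus $\sum_jc_j(x)\le2n\,(T^{-1}\log_2|X|+3D^{-9})\le n/D^8$. □

We now pass from a finite test set to all of $\mathbb{R}^D$. In each round, the test set is derived from the generators of the cones found so far. There are few of these, so we can afford to apply Lemma 2.2 to them.

**Theorem 4.2.** *For $n$ nonzero vectors in $\mathbb{R}^D$, we can compute in time $\mathcal O(D^{29}n)+D^{\mathcal O(D)}$ a proper cover of size $D^{\mathcal O(D)}$ in which every $x\in\mathbb{R}^D$ cuts at most $n/D^5$ vectors.*

**Proof.** Start with a single class whose cone is $\mathbb{R}^D$. Suppose that in the current cover every $x$ cuts at most $\gamma n$ vectors; initially $\gamma=1$. A round consists of three steps.

(i) Apply Corollary 3.3 to each class. Every input vector now has two cones, which we call its *old* cones.

(ii) Let every input vector give weight 1 to each generator of its old cones. This defines $D^{\mathcal O(D)}$ weighted vectors of total weight at most $4Dn$. Compute a net $W$ for them.

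(iii) Discard the old cones and compute a new cover by Lemma 4.1 with $X=X(W)$.

Fix $x\ne\mathbf 0$. By Lemma 2.3, it is a positive combination of vectors $y_1,\dots,y_\ell\in X$, $\ell\le D$, that conform to $x$ on $W$. Call an input vector $a$ *mixed* if $a^Ty_i>0>a^Ty_j$ for some $i,j$.

We first count the mixed vectors. By step (i), at most $(1-\frac1{10D})\gamma n$ vectors have both old cones cut by $x$. Let $a$ be mixed and have an old cone that $x$ does not cut. Suppose all generators $w$ of this cone satisfy $w^Tx\ge0$. Because $a^Ty_j<0$, one of them has $w^Ty_j<0$ and so lies in $\omega(x,y_j)$. If instead all generators satisfy $w^Tx\le0$, one of them lies in $\omega(-x,-y_i)$.

So $a$ contributes weight to one of the at most $2D$ wedges $\omega(x,y_j)$, $\omega(-x,-y_j)$. By (2), all of them avoid $W$. The number of such $a$ is therefore at most $2D\cdot D^{-10}\cdot4Dn=8n/D^8$.

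Next, at most $n/D^7$ vectors have a new cone that is cut by some $y_j$. Let $a$ be neither one of these nor mixed, say $a^Ty_j\ge0$ for all $j$. Then every generator $w$ of the new cone of $a$ satisfies $w^Ty_j\ge0$. Otherwise all generators would have $w^Ty_j\le0$, one of them strictly, and properness would give $a^Ty_j<0$. It follows that $w^Tx\ge0$ for all generators, so $x$ does not cut $a$. The case that $a^Ty_j\le0$ for all $j$ is symmetric.

Hence a round replaces $\gamma$ by at most
$$\Bigl(1-\frac1{10D}\Bigr)\gamma+2D^{-7}.$$
After $\lceil60D\ln D\rceil$ rounds we have $\gamma\le D^{-6}+20D^{-6}\le D^{-5}$.

The size bound in Lemma 4.1 does not depend on the previous cover. So every round starts with $D^{\mathcal O(D)}$ classes and takes time $\mathcal O(D^{27}n)+D^{\mathcal O(D)}$. □

**Corollary 4.3.** *Among $n$ nonzero vectors we can select, in time $\mathcal O(D^{29}n)+D^{\mathcal O(D)}$, a set $N$ of at most $D^{12}$ with the following property. If $a^Tx\ge0$ for all $a\in N$, then at most $2n/D^5$ input vectors have $a^Tx<0$.*

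**Proof.** Take one representative from each class of the cover in Theorem 4.2, weighted by the size of its class. Let $N$ be a net for the representatives. An input vector with $a^Tx<0$ is either cut by $x$, or its representative lies in $\omega(\mathbf 0,x)$. There are at most $n/D^5$ vectors of the first kind. Since $\omega(\mathbf 0,x)$ avoids $N$, there are at most $n/D^{10}$ of the second. □

## 5. The algorithm

Procedure detmb (Fig. 1) is Clarkson's recursive algorithm [6] with a net in place of the random sample, as in [4].

```
procedure detmb(U)
{ Computes MB(U) }
{ Precondition: U is nonempty }
begin
    if |U| ≤ D^15 then
        return MB(U), computed by enumeration
    end
    G := the balls selected by Corollary 4.3 from the vectors a_B, B ∈ U
    add a ball of U with largest radius to G
    repeat
        C := detmb(G)
        V := { B ∈ U | B ⊄ C }
        G := G ∪ V
    until V = ∅
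    return C
end detmb
```

Fig. 1. The deterministic algorithm.

**Theorem 5.1.** *The smallest enclosing ball of any $n\ge1$ balls in $\mathbb{R}^d$ can be computed exactly and deterministically with $\mathcal O(d^{29}n)+d^{\mathcal O(d)}$ operations on a real RAM with square roots.*

**Proof.** Consider a call with $m=|U|>D^{15}$, and assume that calls on smaller sets are correct. The set $G$ contains a ball of largest radius, so (1) applies to $C=\mathrm{MB}(G)$ and all balls of $U$. As $C$ encloses the selected balls, Corollary 4.3 gives $|V|\le2m/D^5$ in every iteration.

Fix $U'\subseteq U$ as in Lemma 2.1. The radius of $C$ is at most that of $\mathrm{MB}(U)=\mathrm{MB}(U')$. If $C$ encloses $U'$, uniqueness therefore gives $C=\mathrm{MB}(U)$ and $V=\emptyset$. In particular, the returned ball is correct. Moreover, each iteration with $V\ne\emptyset$ adds a new member of $U'$ to $G$. So there are at most $d+2\le D$ recursive calls, each on at most
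$$D^{12}+1+(d+1)\cdot2m/D^5\le m/D^2$$
balls.

At depth $j$ of the recursion there are at most $D^j$ calls, each on at most $n/D^{2j}$ balls. Hence there are $\mathcal O(\sqrt n)$ calls, and their input sizes sum to $\mathcal O(n)$. By Lemma 2.1 and Corollary 4.3, a call on $m$ balls takes time $\mathcal O(D^{29}m)+F$ outside its recursive calls, where $F=D^{\mathcal O(D)}$. The total is $\mathcal O(D^{29}n+F\sqrt n)$, and $F\sqrt n\le n+F^2$. □

The theorem extends to the signed balls of [12], because adding a constant to all radii only adds that constant to the optimal radius. It also carries over to linear programming, in the formulation of [19].

**Corollary 5.2.** *Given $n$ linear inequalities in $d$ variables, we can find their lexicographically smallest nonnegative solution, or report that none exists, deterministically with $\mathcal O(d^{29}n)+d^{\mathcal O(d)}$ operations on the same machine.*

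**Proof.** Represent an inequality $\alpha^Tv\le\beta$ by $a=(-\alpha,\beta)$ and a point $v$ by $x=(v,1)$, and drop the zero vectors. Run detmb with the lexicographic minimum in place of $\mathrm{MB}$, omitting the step that adds a largest ball. Small instances are solved by enumerating vertices. If a subsystem turns out to be infeasible, we stop. Some subsystem of at most $d+1$ inequalities has the same answer as the whole system [19], and it takes the role of $U'$ in the previous proof. □

The additive term $d^{\mathcal O(d)}$ comes from the grids, nets and test sets as well as from the small cases. A faster solver for small cases would therefore not remove it. We leave open whether SEBB can be solved deterministically in time $d^{\mathcal O(1)}n$ for all $n$.

## References

1. B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 74:97–114, 2008.
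2. M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, and R. E. Tarjan. Time bounds for selection. *J. Comput. Syst. Sci.*, 7:448–461, 1973.
3. T. M. Chan. Improved deterministic algorithms for linear programming in low dimensions. *ACM Trans. Algorithms*, 14(3), 2018.
4. B. Chazelle and J. Matoušek. On linear-time deterministic algorithms for optimization problems in fixed dimension. *J. Algorithms*, 21:579–597, 1996.
5. B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.*, 4:467–489, 1989.
6. K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42:488–499, 1995.
7. D. Dadush and A. Ramachandran. Strongly polynomial frame scaling to high precision. In *Proc. SODA*, 2024.
8. I. Diakonikolas, D. M. Kane, and C. Tzamos. Forster decomposition and learning halfspaces with noise. In *Proc. NeurIPS*, 2021.
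9. I. Diakonikolas, C. Tzamos, and D. M. Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. In *Proc. STOC*, 2023.
10. M. E. Dyer. A class of convex programs with applications to computational geometry. In *Proc. 8th Sympos. Comput. Geom.*, pages 9–15, 1992.
11. K. Fischer. *Smallest enclosing balls of balls*. Diss. ETH No. 16168, ETH Zürich, 2005.
12. K. Fischer and B. Gärtner. The smallest enclosing ball of balls: combinatorial structure and algorithms. *Int. J. Comput. Geom. Appl.*, 14:341–378, 2004.
13. J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 65:612–625, 2002.
14. M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan. Point location and active learning: learning halfspaces almost optimally. arXiv:2004.11380, 2020.
15. D. M. Kane, S. Lovett, and S. Moran. Generalized comparison trees for point-location problems. In *Proc. ICALP*, 2018.
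16. P. Kumar, J. S. B. Mitchell, and E. A. Yıldırım. Computing core-sets and approximate smallest enclosing hyperspheres in high dimensions. In *Proc. ALENEX*, pages 45–55, 2003.
17. Y. Li, J. Tang, and C. Fang. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.
18. J. Matoušek. Efficient partition trees. *Discrete Comput. Geom.*, 8:315–334, 1992.
19. J. Matoušek, M. Sharir, and E. Welzl. A subexponential bound for linear programming. *Algorithmica*, 16:498–516, 1996.
20. N. Megiddo. On the ball spanned by balls. *Discrete Comput. Geom.*, 4:605–610, 1989.
21. S. Meiser. Point location in arrangements of hyperplanes. *Inform. and Comput.*, 106:286–303, 1993.
22. H. Theil. A rank-invariant method of linear and polynomial regression analysis. *Proc. Kon. Nederl. Akad. Wetensch.*, 53, 1950.
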